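# A Square-Root Barrier to Learning Readouts of Nearly Homogeneous Population Codes Through STDP Alone

Claude

*Autonomous unpublished manuscript*

**A winner-take-all circuit with STDP has been proposed to learn optimal readouts of Poisson population codes. The circuit has no bias terms, which is justified when the total firing rate does not depend on the stimulus. We ask what happens when this holds only approximately. We study the averaged learning dynamics for large populations with smooth tuning to a uniformly distributed angle, where the expected total spike count $\Lambda(\theta)$ varies by many spikes but by a small fraction of its mean. If the Fisher information $J$ is asymptotically constant, then at every equilibrium of $N$ readout neurons the mean squared error of a readout spike is, to leading order, at least $\frac{2}{3J}\langle(\Lambda-\Lambda_{\min}-\log N)_+\rangle$. For a class of mirror-symmetric codes we construct equilibria that attain this bound. A relative inhomogeneity $\varepsilon$, which costs a hand-tuned readout an angular error $O(\varepsilon)$, thus costs a learned readout at least order $\sqrt\varepsilon$, unless $N$ is exponential in the variation of $\Lambda$. A bound of the same order holds on time average along every learning trajectory, if the readout neurons keep fixed labels. For $M$ von Mises neurons with random preferred directions, the root mean squared error is at least of order $M^{-1/4}$ for $\sqrt M\le N\le e^{c\sqrt M}$, although suitable weights achieve $M^{-1/2}$.**

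## 1 Introduction

A population of $M$ independent Poisson neurons with tuning functions $f_j$ can be decoded by linear readouts. Up to terms that do not involve the stimulus $\theta$, the log likelihood of a vector $x$ of spike counts is

$$\sum_j x_j\log f_j(\theta)-\Lambda(\theta),\qquad \Lambda(\theta)=\sum_j f_j(\theta). \tag{1.1}$$

If the code is homogeneous, meaning that $\Lambda$ is constant, a readout neuron for the stimulus $\theta_k$ needs only the weights

$$w_{kj}=\log f_j(\theta_k)+\text{const} \tag{1.2}$$

(Jazayeri & Movshon, 2006). Habenschuss, Puhr, and Maass (2013) proposed that such weights are acquired through spike-timing-dependent plasticity (STDP) in a stochastic winner-take-all (WTA) circuit. They related the learning rule to expectation-maximization and argued that the learned readout approaches the optimal one as readout neurons are added. Their circuit omits the term $\Lambda$. Their theory assumes a constant total input, and their simulations use a constant total rate.

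Real populations are at best nearly homogeneous. If preferred directions are placed at random, $\Lambda$ varies by a fraction of order $M^{-1/2}$. For decoding with the weights 1.2 this is harmless, because the resulting bias is no larger in order than the statistical error. One might expect the learning theory to tolerate the same perturbation.

We show that it does not. Equilibrium requires the small bias to be compensated at every readout neuron, and these compensations accumulate along the stimulus axis. We derive a lower bound on the resulting error for all equilibria and all numbers of readout neurons. For codes with asymptotically constant Fisher information, the bound has an explicit constant, and neither this constant nor the dependence on circuit size can be improved.

Section 2 defines the circuit and states the results. Section 3 discusses their scope and earlier work. All proofs are in the appendix.

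## 2 Results

**2.1 Circuit and Population Code.** The stimulus $\theta$ is uniform on the circle. We write $d$ for distance on the circle and $\langle\cdot\rangle$ for the average over it. Given $\theta$, the spike counts $x_j$ in one integration window are independent Poisson variables with means $f_j(\theta)$. The Fisher information is $J=\sum_j f_j'^2/f_j$.

We use the ideal WTA circuit of Habenschuss et al. (2013). Let $K\in\{1,\dots,N\}$ be the neuron that emits a given readout spike. Then

$$P(K=k\mid x)=r_k(x)=\frac{\exp(w_k\cdot x)}{\sum_l\exp(w_l\cdot x)}. \tag{2.1}$$

Their STDP rule changes the weights of this neuron in proportion to $\alpha x_je^{-w_{kj}}-1$, with a constant $\alpha>0$. Put $\lambda_{kj}=e^{w_{kj}}/\alpha$. The averaged dynamics of the weight matrix $W$ are

$$\frac{dw_{kj}}{d\tau}=E\Big[r_k(x)\Big(\frac{x_j}{\lambda_{kj}}-1\Big)\Big]. \tag{2.2}$$

An *equilibrium* is a finite weight matrix with $\lambda_k=E[x\mid K=k]$ for all $k$. All rules in their optimal family (their equation 2.9) have these same equilibria.

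A decoder gives each readout neuron a label $\psi_k$ on the circle. We define

$$\operatorname{err}(W,\psi)=E\,d(\psi_K,\theta)^2,\qquad \operatorname{err}(W)=\min_\psi\operatorname{err}(W,\psi). \tag{2.3}$$

We consider sequences of codes with $M\to\infty$. Throughout, we assume the following, with a fixed constant $B$:

- **(C1)** $1/B\le f_j\le B$, and the first four derivatives of each $f_j$ are bounded by $B$.
- **(C2)** $\sum_j(f_j(\theta)-f_j(\theta'))^2\ge M\,d(\theta,\theta')^2/B$ for all $\theta,\theta'$.
- **(C3)** $|\Lambda'|\le\Delta$, where $\Delta\to\infty$ and $\varepsilon:=\Delta/M\to0$.

Thus $\Delta$ measures the inhomogeneity in spikes, and $\varepsilon$ measures it in relative terms. Both $\Lambda$ and $J$ are of order $M$. The number $N$ may depend on $M$ in any way.

The circuit itself is able to represent an accurate decoder.

**Proposition 1.** *Let $N\ge\sqrt M$, and let $W$ be given by equation 1.2 with evenly spaced $\theta_k$. Then $\operatorname{err}(W)=O(1/M+\varepsilon^2)$.*

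**2.2 A Lower Bound for All Equilibria.** Define

$$\Phi(N)=\big\langle(\Lambda-\Lambda_{\min}-\log N)_+\big\rangle. \tag{2.4}$$

**Theorem 1.** *Suppose that $\max J/\min J\to1$. For every choice of $N$ and every equilibrium $W$,*

$$\langle J\rangle\operatorname{err}(W)\ \ge\ \tfrac23\,\Phi(N)-o(\Delta). \tag{2.5}$$

The left side is the error in units of the Cramér-Rao scale $1/J$. When $\log N=o(\Delta)$, this inefficiency is asymptotically at least two thirds of the difference between the mean and the minimum of $\Lambda$. If that difference is of order $\Delta$, the squared error is at least of order $\varepsilon$. Doubling $N$ lowers $\Phi$ by at most $\log2$.

For example, the tuning functions of concentration 1 simulated by Habenschuss et al. (2013) have $J/\Lambda\approx0.45$. If their total rate has a cosine modulation of 1%, the leading term in equation 2.5 corresponds to a root mean squared error of about 7 degrees in the limit of large populations.

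The following heuristic explains the formula; it is not used in the proof. Suppose that neuron $k$ wins on an interval of length $c_k$ and has learned the mean response on that interval. After a term common to all neurons is removed, its mean potential at either end of the interval is about $\Lambda(\psi_k)-Jc_k^2/8$. Neighbors tie at their common boundary, so $Jc_k^2/8-\Lambda(\psi_k)$ is the same for all $k$. The squared error on the interval is $c_k^2/12$, which gives the factor $8/12$. Copies of a neuron raise its effective potential by at most $\log N$.

The proof does not assume this picture. It allows soft competition among exponentially many neurons whose weights need not have the form 1.2.

**2.3 The Bound Is Attained.** Call a code *mirror symmetric* if there is an involution $j\mapsto j^*$ with $f_{j^*}(\theta)=f_j(-\theta)$.

**Theorem 2.** *Suppose that the codes are mirror symmetric, $\max J/\min J\to1$, and $\Delta\ge M^{2/5}$. Let $N$ be even, with $N\sqrt\varepsilon\to\infty$. Then there are equilibria with*

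$$\langle J\rangle\operatorname{err}(W)=\tfrac23\,\Phi(N)+o(\Delta).$$

An example is $f_j(\theta)=\frac12(1+\varepsilon\cos\theta)(2+\cos(\theta-2\pi j/M))$ with $M^{-3/5}\le\varepsilon\to0$. For such codes, theorems 1 and 2 determine the error of the best equilibrium, up to $o(\varepsilon)$, from polynomial to exponential circuit sizes.

**2.4 Learning Without Convergence.** If the Fisher information varies with the stimulus, even an error of order $\varepsilon$ can be out of reach for every equilibrium.

**Theorem 3.** *Let $\log N=o(\Delta)$. If there are equilibria with $\operatorname{err}(W)=O(\varepsilon)$, then*

$$\big\langle (J/M)^{-1/3}\Lambda'\big\rangle=o(\Delta). \tag{2.6}$$

This condition fails for $f_j(\theta)=\frac12(1+\varepsilon\sin\theta)(2+\cos(\theta+\frac12\sin\theta-2\pi j/M))$. Indeed, $\Lambda'=\Delta\cos\theta$, and $J/M$ tends to a multiple of $(1+\frac12\cos\theta)^2$. For these codes and $\log N=o(\Delta)$, every sequence of equilibria has $\operatorname{err}(W)/\varepsilon\to\infty$.

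It is therefore desirable to have a bound that does not presuppose convergence. The next theorem also places no further condition on $J$.

**Theorem 4.** *For each $\delta>0$ there is $c=c(B,\delta)>0$ with the following property. Suppose that $1/c\le\Delta\le cM$ and*

$$\log N\le\Lambda_{\max}-\Lambda_{\min}-\delta\Delta.$$

*Let $W(\tau)$ solve equation 2.2, and let $\Omega$ bound all of $\lambda_{kj}(0)$, $1/\lambda_{kj}(0)$, and $\lambda_{kj}(T)$. If $T\ge\Omega^2N/(c\varepsilon)$, then for all time-independent labels $\psi$,*

$$\frac1T\int_0^T\operatorname{err}(W(\tau),\psi)\,d\tau\ \ge\ c\,\varepsilon. \tag{2.7}$$

*For every initial condition, equation 2.7 holds for all sufficiently large $T$.*

**2.5 Populations with Random Preferred Directions.** The inhomogeneity need not be put in by design.

**Corollary 1.** *Let $f_j(\theta)=a\exp(b\cos(\theta-\Theta_j))$, with fixed $a,b>0$ and independent uniform $\Theta_j$. For each $\delta>0$ there is $c>0$ such that, for large $M$ and with probability at least $1-\delta$, the following hold for all $\sqrt M\le N\le e^{c\sqrt M}$:*

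1. *The weights 1.2 with evenly spaced $\theta_k$ have root mean squared error at most $M^{-1/2}/c$.*
2. *Every equilibrium has root mean squared error at least $cM^{-1/4}$. The same bound holds for the root of the long-run mean squared error along every solution of equation 2.2, with any fixed labels.*

## 3 Discussion

For this circuit, the absolute variation of the total input matters, even when the relative variation is tiny. Suppose that $\Lambda$ varies by order $\Delta$. By theorem 4, no equilibrium reaches the Cramér-Rao scale unless

$$N\ge\exp\big((1-o(1))(\Lambda_{\max}-\Lambda_{\min})\big).$$

This does not contradict the analysis of homogeneous codes by Habenschuss et al. (2013). It limits how far that analysis can be extended.

Our results concern averaged dynamics, ideal inhibition, Poisson counts, and the error of a single readout spike. They do not cover bounded $\Delta$. We do not claim that the equilibria of theorem 2 are stable. Theorem 4 has the sharp threshold for $\log N$, but it gives no explicit constant and does not allow labels to change within the time window.

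**3.1 Related Work.** The link between STDP in WTA circuits and expectation-maximization was developed by Nessler, Pfeiffer, Buesing, and Maass (2013). That unnormalized inputs are a difficulty for such circuits is known. The closest work is Habenschuss, Bill, and Nessler (2012), who showed that homeostatic plasticity removes the need for explicit normalization terms. Keck, Savin, and Lücke (2012) instead normalized the inputs by feedforward inhibition, and Monk, Savin, and Lücke (2016) used intrinsic plasticity to learn stimulus intensities. These works supply remedies, and our bounds do not apply to their circuits. We know of no earlier lower bound on the accuracy lost without such a remedy.

Other lower bounds address different resources. Su, Chang, and Lynch (2019) bounded the decision time of spiking WTA circuits. Hendler, Segev, and Shamir (2026) studied readouts whose weights are imprecisely tuned. Here the weights are noise free and the loss is produced by the learning rule.

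Several tools are borrowed. The centroid condition and the factor $1/12$ come from quantization theory (Bennett, 1948; Lloyd, 1982). Shifting a Poisson count by one is the device of Robbins (1956) and Chen (1975). Testing stationarity against smooth deformations follows the virial argument of mechanics.

**3.2 Experimentally Testable Predictions.** For nearly constant $J$, proposition 2 in the appendix describes where the error occurs. At an equilibrium with error $O(\varepsilon)$ and $\log N=o(\Delta)$, the locally averaged squared error is $2\Lambda(\theta)/(3J)$ plus a constant, up to $o(\varepsilon)$. A circuit of this type should thus represent stimuli more coarsely if they evoke more total activity. A slight, lasting increase of input gain over part of the stimulus range would test for this effect.

## 4 Conclusion

Omitting the total rate from the likelihood of a nearly homogeneous code is a small approximation for inference. For learning by STDP in a WTA circuit without biases, its effect on the angular error is raised from order $\varepsilon$ to at least order $\sqrt\varepsilon$. Additional readout neurons lower this bound only through the logarithm of their number.

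## Appendix: Methods

**A.1 Notation and Standard Facts.** Operations on vectors are coordinatewise. We write $|v|=\sum_j|v_j|$ for vectors and $\|X\|=(EX^2)^{1/2}$ for random variables. Put

$$s=f'/f,\qquad \mathrm{KL}(a,b)=\sum_j\big(a_j\log(a_j/b_j)-a_j+b_j\big),\qquad R=\sqrt{M\Delta}.$$

Then $R\sqrt\varepsilon=\Delta$ and $\sqrt M+\Delta=o(R)$. A function on the circle is called *smooth* if it and its first two derivatives are bounded, uniformly in $M$ and in all indices. Positive constants $c,C$ may change from line to line. By (C1) and (C2), for $|t|\le\pi$,

$$cMt^2\le \mathrm{KL}(f(\theta),f(\theta+t))=\tfrac12J(\theta)t^2+O(M|t|^3). \tag{A.1}$$

Let $e_j$ be the $j$th unit vector and $\nabla_jG(x)=G(x+e_j)-G(x)$. For $G$ of polynomial growth,

$$\begin{aligned}
E[x_jG(x)\mid\theta]&=f_j\,E[G(x+e_j)\mid\theta],\\
\tfrac{d}{d\theta}E[G\mid\theta]&=\textstyle\sum_jf_j'\,E[\nabla_jG\mid\theta],\\
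\operatorname{Var}(G\mid\theta)&\le\textstyle\sum_jf_j\,E[(\nabla_jG)^2\mid\theta].
\end{aligned}\tag{A.2}$$

The last line is the Poisson Poincaré inequality (see Boucheron, Lugosi, & Massart, 2013).

Put $Z=x-f(\theta)$ and $n=|x|$. For smooth vector-valued $v$, the variable $Y=\sup_\phi|Z\cdot v'(\phi)|$ is at most $\int(|Z\cdot v'|+|Z\cdot v''|)\,d\phi$. Hence $\|Y\|=O(\sqrt M)$. We use $Y$ for any variable of this kind. Taking $v=\log f$ gives

$$x\cdot\log\frac{f(\theta+t)}{f(\theta)}=-\mathrm{KL}(f(\theta),f(\theta+t))+O\big((\Delta+Y)|t|\big). \tag{A.3}$$

*Proof of proposition 1.* Put $t_k=\theta_k-\theta\in(-\pi,\pi]$ and $a=(\Delta+Y+\sqrt M)/M$. Then $r_k$ is proportional to the exponential of expression A.3 at $t_k$. At least $N/(2\sqrt M)$ neurons have $|t_k|\le\pi/\sqrt M$, and their exponents exceed $-CMa^2$. For a large constant $C'$, every neuron with $|t_k|\ge C'a$ therefore has $r_k\le2(\sqrt M/N)e^{-cMt_k^2}$. These neurons contribute $O(1/M)$ to $\sum_kr_kt_k^2$, and the others contribute $O(a^2)$. Finally, $Ea^2=O(\varepsilon^2+1/M)$. ∎

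**A.2 Stationarity Identities.** We treat equilibria and trajectories together. In sections A.2 to A.4 we assume

$$\log N=O(\Delta),\qquad \Omega^2NM/T=o(\Delta). \tag{A.4}$$

We let $W=W(\tau)$, with $\tau$ uniform on $[0,T]$ and independent of $(\theta,x)$. An equilibrium is a constant solution, for which $T$ can be taken as large as needed.

Given labels $\psi$, we abbreviate

$$t=\psi_K-\theta\in(-\pi,\pi],\quad f=f(\theta),\quad \hat f=f(\psi_K),\quad \lambda=\lambda_K,\quad \xi=\lambda-\hat f.$$

Functions without an argument are evaluated at $\theta$. We also put

$$m=\sum_kr_k(x)\lambda_k=E[\lambda\mid W,\theta,x],\qquad y=f/m.$$

**Lemma 1.** *For continuous $q_{kj}$ with $|q_{kj}(z)|\le C(1+\log^2z)$, and for numbers $0\le v_{kj}\le C$,*

$$E\sum_j(x_j-\lambda_j)\,q_{Kj}(\lambda_j)=o(\Delta), \tag{A.5}$$

$$E\sum_j(y_j-1)\,v_{Kj}\le o(\Delta), \tag{A.6}$$

$$\big\||\lambda|-\Lambda\big\|=o(R). \tag{A.7}$$

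*At an equilibrium, $Ey_j=1$ for each $j$.*

*Proof.* Equation 2.2 reads $d\lambda_{kj}/d\tau=E[r_k(x_j-\lambda_{kj})\mid W]$. The left side of equation A.5 therefore equals

$$\frac1T\sum_{k,j}\int_{\lambda_{kj}(0)}^{\lambda_{kj}(T)}q_{kj}(z)\,dz=O(NM\Omega^2/T).$$

Next, $r_k(x+e_j)=r_k(x)\lambda_{kj}/m_j$. The first identity in A.2 turns equation 2.2 into

$$dw_{kj}/d\tau=E[r_k(y_j-1)\mid W].$$

This proves the last assertion. It also proves equation A.6, since $w_{kj}(T)-w_{kj}(0)\le2\log\Omega$.

Finally, put $\Lambda_0=\Lambda(0)$. Integrating the derivative of $\frac12\sum_k(|\lambda_k|-\Lambda_0)^2$ gives

$$E[(n-|\lambda|)(|\lambda|-\Lambda_0)]=O(NM^2\Omega^2/T)=o(R^2).$$

Since $\|n-\Lambda_0\|=O(\sqrt M+\Delta)=o(R)$, the Cauchy-Schwarz inequality yields equation A.7. ∎

**A.3 A Priori Estimates.** Define

$$H=\sum_j\big(\sqrt{\lambda_j}-\sqrt{f_j}\big)^2,\qquad U=\log\sum_ke^{x\cdot\log\lambda_k}-x\cdot\log f.$$

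Neither depends on the labels. We have

$$U=A+x\cdot\log(\hat f/f),\qquad\text{where } A=x\cdot\log(\lambda/\hat f)-\log r_K. \tag{A.8}$$

Moreover, $\nabla_jU=\log(m_j/f_j)$. With $\bar U(\theta)=E[U\mid\theta]$, equation A.2 gives

$$(\Lambda+\bar U)'=E[f'\cdot\log(m/f)\mid\theta]. \tag{A.9}$$

**Lemma 2.** *If $Et^2=O(\varepsilon)$, then*

$$EU\ge-O(\Delta),\quad EH=O(\Delta),\quad \|(H+U)_+\|=o(R),\quad \big\||\lambda-f|\big\|+\big\||\xi|\big\|=O(R).$$

*Proof.* By equation A.5, $E|\lambda|=E\Lambda+o(\Delta)$. The same equation and $\mathrm{KL}(\lambda,\hat f)\ge0$ give

$$EA\ge E[\lambda\cdot\log(\lambda/\hat f)]-o(\Delta)\ge E[|\lambda|-\Lambda(\psi_K)]-o(\Delta)=-o(\Delta).$$

Equations A.1, A.3, and A.8 now give the bound on $EU$.

Let $\ell_k=x\cdot\log(\lambda_k/f)-|\lambda_k|+\Lambda$, and let $H_k$ be the value of $H$ when $K=k$. The Poisson generating function gives $E[e^{\ell_k/2}\mid W,\theta]=e^{-H_k/2}$. The variable

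$$V=H+\ell_K-\log r_K=H+U-(|\lambda|-\Lambda)$$

thus satisfies $Ee^{V/2}=E\sum_k\sqrt{r_k}\,e^{(H_k+\ell_k)/2}\le N$. Hence $\|V_+\|=O(1+\log N)=O(\Delta)$. Taking expectations in the definition of $V$ bounds $EH$, and equation A.7 bounds $\|(H+U)_+\|$.

Since $H\le|\lambda|+\Lambda$, we have $H^2\le4\Lambda H+(|\lambda|-\Lambda)^2$, so $\|H\|=O(R)$. The last claim follows from

$$|\lambda-f|\le H+2\sqrt{\Lambda H} \tag{A.10}$$

and $|\xi|\le|\lambda-f|+BM|t|$. ∎

We call labels *regular* if

$$Et^2=O(\varepsilon),\quad Et^4=o(\varepsilon),\quad E|tU|=o(\Delta),\quad E[t\,\xi\cdot v_K]=o(\Delta), \tag{A.11}$$

where the last condition is required for all vectors $v_k$ with uniformly bounded coordinates. Regular labels also satisfy $E|t|^3=o(\varepsilon)$.

**Lemma 3.** *(a) Labels with $Et^2=o(\varepsilon)$ are regular. (b) An equilibrium with $\operatorname{err}(W)=O(\varepsilon)$ has regular labels with $Et^2=\operatorname{err}(W)+o(\varepsilon)$.*

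*Proof of (a).* By lemma 2 and Cauchy-Schwarz, only $E[|t|U_-]=o(\Delta)$ needs proof. Put $\Gamma=\sum_jx_j(\log(\lambda_j/\hat f_j))_-^2$. Equation A.8 gives $U_-\le\sqrt{n\Gamma}+Cn|t|$.

For $0<a<b$ we have $a\log^2(b/a)\le4(\sqrt b-\sqrt a)^2$. Equation A.5 therefore gives $E\Gamma\le8EH+o(\Delta)=O(\Delta)$. Also,

$$E[nt^2]\le BM\,Et^2+\pi\|n-\Lambda\|\,\|t\|=o(\Delta).$$

One more application of Cauchy-Schwarz proves the claim.

*Proof of (b).* Apply lemma 2 with labels that attain $\operatorname{err}(W)$. We first show that

$$\|U\|+\|H\|=o(R). \tag{A.12}$$

Since $Ey_j=1$,

$$E\sum_j(y_j+1/y_j-2)\le E\sum_j|1/y_j-1|\le B\,E|\lambda-f|=O(R).$$

For $z>0$, we use the inequalities

$$\log^2z\le z+1/z-2,\qquad |\log z|\le(z+1/z-2)+|1/z-1|.$$

The first, with the Poincaré inequality, gives $\|U-\bar U\|^2=O(R)$. The second, with equation A.9, gives $\langle|\bar U'|\rangle=O(R)$. Lemma 2 gives $\langle|\bar U|\rangle\le2EU_+-EU=o(R)$. It follows that $\max|\bar U|=O(R)$ and $\langle\bar U^2\rangle=o(R^2)$. Thus $\|U\|=o(R)$, and $H\le(H+U)_+ +|U|$ completes equation A.12.

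Now choose new labels, letting $\psi_k$ maximize $\lambda_k\cdot\log f(\psi)-\Lambda(\psi)$. Comparison with $\psi=\theta$ gives

$$cMt^2\le\mathrm{KL}(f,\hat f)\le(\lambda-f)\cdot\log(\hat f/f)\le C|t|\,|\lambda-f|.$$

With equation A.10 and $|t|\le\pi$, this implies $Mt^2\le CH$. Lemma 2 and equation A.12 now give the first three conditions in A.11.

The maximizer satisfies $(\lambda_k-f(\psi_k))\cdot s(\psi_k)=0$. Substituting $\lambda_k=E[x\mid K=k]$ and expanding $f$ about $\psi_K$ yields

$$J(\psi_K)\,\big|E[t\mid K]\big|\le E[CMt^2+Y\mid K].$$

Hence $\|E[t\mid K]\|=o(\sqrt\varepsilon)$. Since $\xi$ is a function of $K$ and $\||\xi|\|=O(R)$, the fourth condition follows.

Finally, consider any other labels $\psi_k+a_k$ with $|a_k|\le\pi$. Put $a_k'=a_k$ if $|a_k|\le\pi/2$, and $a_k'=0$ otherwise. Separating the cases $|t|\le\pi/4$ and $|t|>\pi/4$ shows that

$$d(\psi_K+a_K,\theta)^2\ge(t+a_K')^2-Ct^4.$$

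The expectation of the right side is at least $Et^2-\|E[t\mid K]\|^2-CEt^4=Et^2-o(\varepsilon)$. ∎

**A.4 A Balance Law for the Decoding Error.** In this section the labels are regular.

**Lemma 4.** *For smooth vector-valued functions $v_k$ and $v$,*

$$E[\xi\cdot v_K(\theta)]=E[\xi\cdot v_K(\psi_K)]+o(\Delta), \tag{A.13}$$

$$E[(\lambda-f)\cdot v]=-E[t^2f'\cdot v']+o(\Delta). \tag{A.14}$$

*Moreover, $\chi=\sum_j(m_j-\hat f_j)^2/m_j$ satisfies $E\chi=o(\Delta)$.*

*Proof.* For equation A.13, expand $v_K$ about $\psi_K$. The linear term is $o(\Delta)$ by regularity. The remainder is at most $C\|t^2\|\,\||\xi|\|=o(\Delta)$.

Since $E[Z\mid\theta]=0$, equation A.5 gives

$$E[(\lambda-f)\cdot v]=E[(\lambda-x)\cdot(v(\theta)-v(\psi_K))]+o(\Delta).$$

Write $\lambda-x=\xi+(\hat f-f)-Z$. The first part contributes $o(\Delta)$ by equation A.13. The second contributes $-E[t^2f'\cdot v']+O(ME|t|^3)$. The third contributes $O(E[|t|Y])=O(\sqrt\Delta)$. This proves equation A.14.

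For the last claim, use equation A.6 with $v_k=f(\psi_k)^2$:

$$\begin{aligned}
E\sum_j\frac{f_j(m_j-\hat f_j)^2}{m_j}&=E\sum_j\big(f_j\lambda_j-2f_j\hat f_j+y_j\hat f_j^2\big)\\
&\le E[(\lambda-f)\cdot f]+E\sum_j(\hat f_j-f_j)^2+o(\Delta).
\end{aligned}$$

By equation A.14 with $v=f$, the two expectations on the right cancel up to $o(\Delta)$. ∎

Define the normalized local error $u$ and a correction $S$ by

$$u(\theta)=J(\theta)\,E[t^2\mid\theta],\qquad S=\bar U+u/2.$$

**Proposition 2.** *Assume A.4 and A.11. For smooth scalar functions $g$ and $\varphi\ge0$,*

$$\big\langle g'\,(\Lambda+S-\tfrac32u)\big\rangle=\Big\langle \frac{u\,g\,J'}{2J}\Big\rangle+o(\Delta), \tag{A.15}$$

$$-o(\Delta)\le\langle\varphi S\rangle\le\langle\varphi\rangle\log N+o(\Delta). \tag{A.16}$$

*Proof.* The inequalities $1-1/z\le\log z\le z-1$ give

$$f'\cdot\log(m/\hat f)=s\cdot(m-\hat f)+O\big(\chi+|t|\,|m-\hat f|\big).$$

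Since $|m-\hat f|^2\le\chi|m|$, we have $|m-\hat f|\le\chi+\sqrt{BM\chi}$. The error term thus has expectation $o(\Delta)$. By equation A.9 and $m=E[\lambda\mid W,\theta,x]$,

$$\langle g\,(\Lambda+\bar U)'\rangle=E[g\,s\cdot(\lambda-f)]+E\big[g\,s\cdot(f\log(\hat f/f)-\hat f+f)\big]+o(\Delta).$$

Apply equation A.14 to the first term and Taylor's formula to the second. The right side becomes

$$-E\Big[t^2\Big(g'J+g\,f'\cdot s'+\frac g2\sum_j\frac{f_j'^3}{f_j^2}\Big)\Big]+o(\Delta)=-E\big[t^2(g'J+\tfrac12gJ')\big]+o(\Delta).$$

Integration by parts on the left proves equation A.15.

For equation A.16, equations A.1, A.3, and A.8 show that

$$\langle\varphi S\rangle=E[\varphi(\theta)A]+o(\Delta),\qquad E|tA|=o(\Delta).$$

Also, by equation A.5, (C3), and $E[n\mid\theta]=\Lambda$,

$$E\Big[\varphi(\psi_K)\sum_j\xi_j\Big]=E\big[(\varphi(\psi_K)-\varphi(\theta))(n-\Lambda)\big]+o(\Delta)=o(\Delta). \tag{A.17}$$

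For the lower bound, replace $\varphi(\theta)$ by $\varphi(\psi_K)$, at a cost of $O(E|tA|)$. Then equation A.5 gives

$$E[\varphi(\psi_K)A]\ge E[\varphi(\psi_K)\,\lambda\cdot\log(\lambda/\hat f)]-o(\Delta).$$

Since $\lambda\cdot\log(\lambda/\hat f)\ge\sum_j\xi_j$, equation A.17 finishes this half.

For the upper bound, the Poisson generating function gives the exact identity

$$E\big[\exp\big(A-\xi\cdot(f/\hat f)\big)\,\big|\,W,\theta\big]=N.$$

Here the factor $1/r_K$ in $e^A$ cancels the probability of $K$, and each neuron contributes 1. By Jensen's inequality,

$$E[\varphi(\theta)A]\le\langle\varphi\rangle\log N+E[\varphi(\theta)\,\xi\cdot(f/\hat f)].$$

The last term is $o(\Delta)$ by equation A.13 with $v_k(\theta)=\varphi(\theta)f(\theta)/f(\psi_k)$, followed by equation A.17. ∎

**A.5 Proofs of the Lower Bounds.** For fixed $\rho>0$, let $\kappa_a\ge0$ be the translate to $a$ of a smooth bump with $\langle\kappa_a\rangle=1$, supported within distance $\rho$ of $a$.

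*Proof of theorem 1.* Suppose that equation 2.5 fails by a fixed multiple of $\Delta$ along a subsequence. Then $\Phi(N)>0$, so $\log N\le\pi\Delta$, and also $\operatorname{err}(W)=O(\varepsilon)$. The labels of lemma 3(b) give $\langle u\rangle=\langle J\rangle\operatorname{err}(W)+o(\Delta)$.

The oscillation of $J$ is $o(M)$ and $J''=O(M)$, so $J'=o(M)$ uniformly. The right side of equation A.15 is therefore $o(\Delta)$.

Let $a$ minimize $\Lambda$. Let $\varphi$ be the indicator of $\{\Lambda>\Lambda_{\min}+\log N\}$, convolved with the bump. Then $0\le\varphi\le1$, and by (C3),

$$\langle\varphi\,(\Lambda-\Lambda_{\min}-\log N)\rangle\ge\Phi(N)-\rho\Delta.$$

Choose a periodic $g$ with $g(0)=0$ and $g'=\varphi-\langle\varphi\rangle\kappa_a$. Since $g'\le1$ and $u\ge0$, proposition 2 gives

$$\begin{aligned}
\tfrac32\langle u\rangle&\ge\langle\varphi(\Lambda+S)\rangle-\langle\varphi\rangle\langle\kappa_a(\Lambda+S)\rangle-o(\Delta)\\
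&\ge\langle\varphi\Lambda\rangle-\langle\varphi\rangle(\Lambda_{\min}+\rho\Delta+\log N)-o(\Delta)\\
&\ge\Phi(N)-2\rho\Delta-o(\Delta).
\end{aligned}$$

For small $\rho$ this is a contradiction. ∎

*Proof of theorem 3.* Use lemma 3(b) and take $g=(J/M)^{-1/3}$. Since $-\frac32g'=gJ'/(2J)$, the terms containing $u$ cancel in equation A.15. By (C1), $g'$ is smooth. Equation A.16, applied to $g'+C$ and to $C$, gives $\langle g'S\rangle=o(\Delta)$. Hence $\langle g\Lambda'\rangle=-\langle g'\Lambda\rangle=o(\Delta)$. ∎

*Proof of theorem 4.* If no such $c$ exists, take a counterexample for each $c=1/i$. This sequence satisfies (C1) to (C3), assumption A.4, and $Et^2=o(\varepsilon)$. By lemma 3(a), proposition 2 applies, with $\langle u\rangle=o(\Delta)$. Take $g'=\kappa_b-\kappa_a$, where $b$ maximizes and $a$ minimizes $\Lambda$. We obtain

$$\Lambda_{\max}-\Lambda_{\min}\le\log N+2\rho\Delta+o(\Delta),$$

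which is impossible for $\rho<\delta/2$.

For the last assertion, note that $d\lambda_{kj}/d\tau\le E(x_j-\lambda_{kj})_+\le Ce^{-\lambda_{kj}}$ and $dw_{kj}/d\tau\ge-1$. Solutions thus exist for all positive times, and for a fixed solution one can take $\Omega=O(\log T)$. ∎

*Proof of corollary 1.* Condition (C1) is immediate. The quotients $(f_j(\theta)-f_j(\theta'))^2/d(\theta,\theta')^2$, extended continuously to the diagonal, are equicontinuous and have a strictly positive mean. The uniform law of large numbers gives (C2) with probability tending to 1.

At each point, $\Lambda''$ is a sum of bounded independent centered variables. Hence $E\max|\Lambda'|\le E\int|\Lambda''|=O(\sqrt M)$. On the other hand,

$$\Lambda_{\max}-\Lambda_{\min}\ge|\langle\Lambda e^{i\theta}\rangle|=c\,\Big|\sum_je^{i\Theta_j}\Big|.$$

By Markov's inequality and the central limit theorem, there are $c_1,C_1>0$ such that, for large $M$ and with probability at least $1-\delta/2$, we have $|\Lambda'|\le C_1\sqrt M$ and $\Lambda_{\max}-\Lambda_{\min}\ge c_1\sqrt M$. Apply proposition 1 and theorem 4 with $\Delta=C_1\sqrt M$ and $\log N\le c_1\sqrt M/2$. ∎

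**A.6 Construction of Equilibria That Attain the Bound.** We prove theorem 2. Fix $\delta\in(0,1)$, on which constants may depend. Write $\bar J=\langle J\rangle$ and $z=\Lambda-\Lambda_{\min}$. As above, $J'=o(M)$.

*Step 1: A reference configuration.* Define $\sigma>0$ by

$$\sigma(\theta)^2=8\big((z(\theta)-\log N)_++\delta\Delta\big)/\bar J.$$

Then $\sigma\asymp\sqrt\varepsilon$. Choose $0=b_0<\dots<b_L=\pi$ with $b_i-b_{i-1}=(1+o(1))\sigma(b_{i-1})$ uniformly in $i$. To do so, take steps of length $\sigma$ from 0 until $\pi$ is passed, and rescale. We have $L\asymp\varepsilon^{-1/2}=o(N)$.

Set $N_i=\lceil Ne^{-z(b_{i-1})}/(4L)\rceil$. These numbers sum to at most $N/2$. Add the remainder to an index with the smallest $z(b_{i-1})$. This value is $o(\Delta)$, because $\Lambda$ is even. Then

$$\sum_iN_i=N/2,\qquad \log N_i=(\log N-z(b_{i-1}))_++o(\Delta). \tag{A.18}$$

*Step 2: A family of circuits.* Let $\mathcal D$ be the compact convex set of pairs $(c,\zeta)$ with

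$$c_i\in I=[\sigma_{\min}/2,\,2\sigma_{\max}],\qquad \sum_{i=1}^Lc_i=\pi,\qquad \zeta_i\in[-\eta,\eta]^M,\qquad \eta=\varepsilon/\log M.$$

Put $\beta_i=c_1+\dots+c_i$, and let $\bar f_i$ be the mean of $f$ on the cell $[\beta_{i-1},\beta_i]$. Assign to this cell a group of $N_i$ identical neurons with $\lambda_i=\bar f_i+\zeta_i$. Assign the mirror image of the group to the mirror image of the cell.

Up to a function common to all groups, the mean potential of group $i$, including its multiplicity, is

$$p_i(\theta)=|\lambda_i|+\log N_i-\mathrm{KL}(f(\theta),\lambda_i).$$

Taylor expansion at the midpoint of the cell gives, uniformly on $\mathcal D$,

$$p_i(\beta_{i-1})=\Lambda(\beta_{i-1})+\log N_i-\bar Jc_i^2/8+o(\Delta)$$

and

$$p_i(\beta_i)-p_i(\beta_{i-1})=\int_{\beta_{i-1}}^{\beta_i}f'\cdot\log\frac{\lambda_i}{f}\,d\theta=-\frac{J'c_i^3}{24}+O(Mc_i^4+Mc_i\eta)=o(\Delta\sqrt\varepsilon),$$

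with $J'$ evaluated at the midpoint. Define

$$Q_i=p_i(\beta_{i-1})-\sum_{l<i}\big(p_l(\beta_l)-p_l(\beta_{l-1})\big).$$

The sum is $o(\Delta)$, and $Q_{i+1}-Q_i=p_{i+1}(\beta_i)-p_i(\beta_i)$. Define also

$$a_i=c_i^2+8(Q_i-\Lambda_{\min}-\log N+\delta\Delta)/\bar J.$$

By equation A.18,

$$a_i=(b_i-b_{i-1})^2+8\big(\Lambda(\beta_{i-1})-\Lambda(b_{i-1})\big)/\bar J+\nu_i,\qquad \max_i|\nu_i|=o(\varepsilon). \tag{A.19}$$

*Step 3: A fixed point.* Choose a strictly increasing function $\Pi:\mathbb R\to I$, with Lipschitz constant $O(\varepsilon^{-1/2})$, that equals the square root on $[(2\sigma_{\min}/3)^2,(3\sigma_{\max}/2)^2]$. Define a continuous map of $\mathcal D$ into itself:

- Replace $c_i$ by $\Pi(a_i-\gamma)$, where $\gamma$ is the unique number that makes the new lengths sum to $\pi$.
- Replace $\zeta_i$ by $E[x\mid K\in\text{group }i]-\bar f_i$, with each coordinate clipped to $[-\eta,\eta]$.

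By Brouwer's theorem, the map has a fixed point. At this point, equation A.19 shows that $h_i=\beta_i-b_i$ satisfies

$$h_i=(1+O(\sqrt\varepsilon))\,h_{i-1}+\mu_i(\nu_i-\gamma),\qquad 0<\mu_i=O(\varepsilon^{-1/2}),$$

where $\mu_i$ is a difference quotient of $\Pi$. Since $h_0=h_L=0$, the number $\gamma$ is a weighted mean of the $\nu_i$ with positive weights. So $\gamma=o(\varepsilon)$, and the recursion gives $\max_i|h_i|=o(1)$.

Consequently $a_i-\gamma=(b_i-b_{i-1})^2+o(\varepsilon)$, which lies in the range where $\Pi$ is the square root. Thus $c_i^2=a_i-\gamma$, and all $Q_i$ are equal. We conclude that $c_i=(1+o(1))\sigma(\beta_{i-1})$ and that adjacent groups have equal mean potentials at their common boundary. At the boundaries $0$ and $\pi$, this equality follows from symmetry.

*Step 4: The clipping is inactive.* Put $\omega=\log M/\sqrt M$, which is $o(\sqrt\varepsilon)$. Consider adjacent cells $i$ and $i'$, to the left and right of a boundary $\beta$. Coordinatewise,

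$$v:=\log(\lambda_{i'}/\lambda_i)=s(\beta)(c_i+c_{i'})/2+O(\varepsilon).$$

The difference $p_{i'}-p_i$ vanishes at $\beta$. Its derivative $f'\cdot v$ is at least $cM\sqrt\varepsilon$ on a fixed neighborhood of $\beta$.

Let $\theta$ lie in any cell $i$. Let cell $l$ be at distance at least $\omega$ from $\theta$, and let $D$ be the distance between the midpoints of the two cells. Then

$$p_i(\theta)-p_l(\theta)\ge cM\omega D.$$

For $D$ below a small constant, this follows by adding the differences of adjacent potentials. For larger $D$, condition (C2) gives the stronger bound $cM-O(\Delta)$.

The noise in this potential difference is $Z\cdot\log(\lambda_i/\lambda_l)$, and its coefficients are $O(D)$. By Bernstein's inequality, it exceeds half the margin in size with probability at most $2e^{-c\log^2M}$. The margin is at least $c\sqrt\Delta\log M$. All such groups $l$ together therefore fire with probability $o(M^{-2})$. This remains true if $x$ is replaced by $x+e_j$.

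It remains to treat $|\theta-\beta|\le\omega$. Up to $o(M^{-2})$, the right group then fires with probability $E[(1+e^{-X})^{-1}\mid\theta]$, where $X=x\cdot v+\log(N_{i'}/N_i)$. The mean of $X$ is

$$(f'(\beta)\cdot v)(\theta-\beta)+O(M\sqrt\varepsilon\,\omega^2).$$

Its variance is $(1+O(\omega))\sum_jf_j(\beta)v_j^2\asymp M\varepsilon$.

The Berry-Esseen theorem (Feller, 1971) bounds the Kolmogorov distance of an independent sum from the matching normal law by a constant times the sum of third absolute central moments, divided by the variance to the power $3/2$. Here this bound is $O(M^{-1/2})$. The logistic function is monotone and bounded, so the firing probability is

$$P_\beta(\theta-\beta)+O(\log^2M/\sqrt M),$$

where the Gaussian approximation satisfies $P_\beta(a)+P_\beta(-a)=1$. Replacing $x$ by $x+e_j$ shifts $X$ by $O(\sqrt\varepsilon)$, which is absorbed in the error term.

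By this symmetry, $P_\beta$ has the same integral over $[-\omega,\omega]$ as a step at zero. Using the first identity in A.2, we obtain

$$P(K\in\text{group }i)=\frac{c_i}{2\pi}+O\Big(\frac{\log^3M}{M}\Big),\qquad E[x_j;\,K\in\text{group }i]=\frac{c_i\bar f_{ij}}{2\pi}+O\Big(\frac{\log^3M}{M}\Big).$$

Each coordinate of $E[x\mid K\in\text{group }i]-\bar f_i$ is thus $O(\log^3M/(M\sqrt\varepsilon))$. This is $o(\eta)$, because $M\varepsilon^{3/2}\ge M^{1/10}$. So the clipping is inactive and $\lambda_i=E[x\mid K\in\text{group }i]$. The same holds for the mirror groups by symmetry, and the fixed point is an equilibrium.

*Step 5: The error.* Label each neuron by the midpoint of its cell. By step 4, the error of these labels is

$$\frac1\pi\sum_i\frac{c_i^3}{12}+o(\varepsilon)=\frac{\langle\sigma^2\rangle}{12}+o(\varepsilon)=\frac{2}{3\bar J}\big(\Phi(N)+\delta\Delta\big)+o(\varepsilon).$$

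Letting $\delta$ tend to zero sufficiently slowly gives the upper bound in theorem 2. Theorem 1 gives the lower bound. ∎
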